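# Super-optimal rate of convergence without local time: the exact threshold for Gaussian functional regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise regression from a continuously observed stationary process with a functional regressor. The minimax risk is of order $1/T$ exactly when the regressor can hit the point of estimation. For a broad class of Gaussian regressors in a Hilbert space, we estimate hitting probabilities by a dimension-free variational formula, which gives the exact threshold for this rate. In an explicit family with a fixed marginal law, for instance the Wiener measure, the risk jumps at the threshold from $1/T$ to a power of $1/\log T$. On an interval below the threshold, the regressor hits almost every point but has no local time. There the rate $1/T$ is attainable, while the kernel estimator loses a power of $T$ for every bandwidth.

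**Keywords:** Regression estimation; Functional variables; Minimax rates; Hitting probabilities; Local time.

## 1 Introduction

Castellana and Leadbetter (1986) found that irregular paths, observed in continuous time, can give a kernel density estimator the parametric rate. Bosq (1997) obtained this super-optimal rate for regression in $\mathbb R^d$. Bosq and Davydov (1999) related the phenomenon to local times, and Blanke and Bosq (2000) studied intermediate rates. For independent functional data, by contrast, minimax rates are typically logarithmic (Mas (2012), Meister (2016)).

Chesneau and Maillot (2013) proved that the kernel estimator keeps the mean-square rate $1/T$ in a semi-metric space, under a small-ball version of the Castellana–Leadbetter condition. Their example is a scalar diffusion carried along a fixed curve, and some usual small-ball assumptions are known to force finite dimension (Azaïs and Fort (2013)). This leaves open whether continuous observation can remove the curse of dimensionality for a truly infinite-dimensional regressor, and if so, when.

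We first reduce this question to the probability of hitting a point. Our main theorem then determines the threshold for hitting, for Gaussian regressors whose scores are independent and have a multiscale decomposition. The threshold is neither the Castellana–Leadbetter condition nor the existence of a local time. It is given by a functional of the kind introduced by Crisanti and Sommers (1992) for spherical spin glasses.

The hitting criteria that we know for irregular Gaussian processes concern finitely many coordinates. See Dalang, Mueller and Xiao (2017) and, beyond the Hölder scale, Nualart and Viens (2013) and Hakiki and Viens (2023), where the upper and lower bounds need not match at logarithmic regularity. Hakiki, Lee and Xiao (2026) conjecture, for a class of $\mathbb R^d$-valued Gaussian fields, that points are hit exactly when a local time exists, and prove this in a critical family. Our results show that the analogous equivalence is false in infinite dimension.

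Section 2 describes the model. Section 3 gives the estimator and the general theorems, and Section 4 solves two families of examples. All proofs are in Section 5.

## 2 Problem and assumptions

Let $(X_t)_{t\in\mathbb R}$ be a stationary process with continuous paths in a separable semi-metric space $(\mathcal H,d)$, and let $\mu$ be the law of $X_0$. For an integer $T$, we observe $(X_t,Y_t)_{t\in[0,T]}$, where
$$Y_t=r(X_t)+\sigma(X_t)U_t .$$
The goal is to estimate $r(x)$ at a given $x\in\mathcal H$. Fix $\eta\in(0,1]$.

**(H1)** We have $|r|\le1$ and $|r(y)-r(y')|\le d(y,y')^\eta$ for all $y,y'$.

**(H2)** The function $\sigma:\mathcal H\to[0,1]$ is Borel. The process $U$ is measurable, stationary, centred and independent of $X$, with $|\mathbb E(U_0U_t)|\le e^{-|t|}$.

**(H3)** The maximal correlations between $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ are summable in $n$.

The law of $X$ being fixed, the minimax risk over (H1)–(H2) is
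$$\mathcal R_T(x)=\inf_{\hat r}\ \sup_{r,\sigma,U}\ \mathbb E\big(\hat r-r(x)\big)^2 .$$

Our Gaussian results use two more assumptions, with constants $A\geq1$ and $\alpha>1$.

**(H4)** $\mathcal H$ is a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$, and the scores are
$$\langle X_t,e_k\rangle=\sum_{j\ge1}\sqrt{a_{k,j}}\;z_{k,j}(t).$$
The $z_{k,j}$ are independent, centred, stationary Gaussian processes with unit variance and $C^1$ paths, such that
$$\mathbb E\big(z_{k,j}(0)z_{k,j}(t)\big)=0\ \text{ for }|t|\ge e^{1-j},\qquad \mathbb E\,z_{k,j}'(0)^2\le Ae^{2j}.$$

**(H5)** Set $v_{k,n}=\sum_{j>n}a_{k,j}$ and $\lambda_k=v_{k,0}>0$. For all $k$ and $0\le j\le n$,

(i) $v_{k,n}\ge A^{-1}e^{-2(n-j)}v_{k,j}$;

(ii) $v_{k,n}\le A(j/n)^\alpha v_{k,j}$ whenever $v_{k,j}\le\lambda_k/2$.

We write $x_k=\langle x,e_k\rangle$ and $\xi_k=x_k/\sqrt{\lambda_k}$.

**Comments:** Nothing is assumed about small-ball probabilities or joint densities. On the other hand, (H2) is stronger than the two-point noise condition of Chesneau and Maillot (2013). We need it because our estimator selects observation times from the path of $X$. Assumption (H4) makes $X$ one-dependent, so it implies (H3). The number $v_{k,n}$ is the variance of the $k$-th score carried by time scales below $e^{-n}$. Assumption (H5) lets each score have its own regularity, from Lipschitz down to logarithmic. The excluded decay $v_{k,n}\asymp 1/n$ is the borderline for sample continuity.

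## 3 Estimator and results

The kernel estimator of Chesneau and Maillot (2013) is
$$\hat r_{T,h}(x)=\frac{\int_0^TY_t\,\mathbb 1\{d(X_t,x)\le h\}\,dt}{\int_0^T\mathbb 1\{d(X_t,x)\le h\}\,dt}\tag{1}$$
when the denominator is positive. It weights each visit to the ball by its duration. We instead give equal weight to each unit interval containing a visit. Let $t_i$ be the first minimiser of $d(X_t,x)$ on $[i-1,i]$, let $\delta_i=\mathbb 1\{d(X_{t_i},x)\le h\}$, and set
$$\tilde r_{T,h}(x)=\frac{\sum_{i=1}^T\delta_iY_{t_i}}{1\vee\sum_{i=1}^T\delta_i}.\tag{2}$$
Define
$$D(x)=\min_{t\in[0,1]}d(X_t,x),\qquad p(x,h)=\mathbb P(D(x)\le h),$$
$$h_T=1\wedge\inf\{h>0:\ Th^{2\eta}p(x,h)\ge1\}.$$

**Theorem 3.1** *Under (H3), $\mathcal R_T(x)\asymp h_T^{2\eta}$, and $\tilde r_{T,h_T}(x)$ attains this rate. In particular, $\mathcal R_T(x)\asymp1/T$ if $p(x,0)>0$, and $T\mathcal R_T(x)\to\infty$ otherwise. In the first case, any bandwidth $h\le T^{-1/(2\eta)}$ attains the rate.*

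Now assume (H4). Let $\mathcal M$ be the set of non-increasing sequences $m=(m_j)_{j\geq1}$ in $(0,1]$ such that $|m|:=\sum_jm_j<\infty$ and $\sum_ja_{k,j}/m_j<\infty$ for every $k$. For $h\ge0$, put
$$\Gamma_{k,n}=h^2+\sum_{j>n}\frac{a_{k,j}}{m_j},\qquad 
\mathcal P_{x,h}(m)=\frac12\sum_{k}\Big[\frac{x_k^2}{\Gamma_{k,0}}+\sum_{j\ge1}m_j\log\Big(1+\frac{a_{k,j}}{m_j\Gamma_{k,j}}\Big)\Big].\tag{3}$$
Every term of (3) is non-negative, non-decreasing in $m$ and non-increasing in $h$. Finally, let
$$\mathcal F_\kappa(x,h)=\sup_{m\in\mathcal M}\big\{\kappa\,\mathcal P_{x,h}(m)-|m|\big\},\qquad F(x,h)=-\log\mathbb E\,e^{-D(x)^2/(2h^2)},$$
with $F(x,0)=-\log p(x,0)$. Theorem 3.2 is our main result.

**Theorem 3.2** *Suppose that (H4)–(H5) hold, and let $0<\kappa'<1<\kappa$. There is a constant $C$, depending only on $(A,\alpha,\kappa,\kappa')$, such that for all $x\in\mathcal H$ and all $h\ge0$,*
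$$\mathcal F_{\kappa'}(x,h)-C\ \le\ F(x,h)\ \le\ \mathcal F_\kappa(x,h)+C .$$

**Corollary 3.3** *Under (H4)–(H5), let*
$$\Theta(x)=\limsup_{m\in\mathcal M,\ |m|\to\infty}\frac{\mathcal P_{x,0}(m)}{|m|}.$$
*If $\Theta(x)<1$, then $p(x,0)>0$ and $\mathcal R_T(x)\asymp1/T$. If $\Theta(x)>1$, then $p(x,0)=0$ and $T\mathcal R_T(x)\to\infty$.*

We do not decide the boundary case $\Theta(x)=1$.

The formula has the following interpretation. Each new scale multiplies the number of available times by $e$, and so provides one unit of entropy with which to steer the scores towards $x$. The weights $m_j$ come from the Lagrange multipliers of this budget. A local time corresponds to one particular way of steering, namely conditioning on $X_t=x$. In infinite dimension it can be strictly better to postpone part of the cost to finer scales.

## 4 Examples

If $\mu$ is an infinite-dimensional Gaussian measure, Hölder paths give the rate $1/T$ at almost no point. Indeed, their range has finite Hausdorff dimension, so its projection on sufficiently many scores is Lebesgue-null. Fubini's theorem then gives $p(x,0)=0$ for $\mu$-almost every $x$. We therefore consider rougher processes.

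In both families, $z_{k,j}$ has covariance $\varphi(e^{j-1}t)$, where $\varphi(t)=(1-|t|)_+^3(1+3|t|)$ is a function of Wendland (1995). Its Fourier transform is
$$48\,\omega^{-5}(2\omega+\omega\cos\omega-3\sin\omega)\asymp(1+\omega^2)^{-2}.\tag{4}$$
Assumption (H5) is checked directly in each case.

**Fractional scores.** Let $v_{k,n}=\lambda_ke^{-2H_kn}$ with $H_k\in(0,1)$, so that the $k$-th score has Hurst index $H_k$. We take $\lambda_k$ small enough for $X$ to be continuous.

**Theorem 4.1** *For $\mu$-almost every $x$, we have $\Theta(x)=\sum_kH_k$ and*
$$\mathcal R_T(x)=T^{-\frac{2\eta}{2\eta+d_*}+o(1)},\qquad d_*=\sup_{s\ge0}\Big\{\sum_k\min(1,sH_k)-s\Big\}\in[0,\infty].$$

Thus a polynomial rate is attainable exactly when $\sum_kH_k<\infty$.

**Logarithmic scores.** Let $\lambda_k\asymp k^{-\gamma}$ with $\gamma>1$. For $\alpha>1$ and $\theta>0$, let
$$v_{k,n}=\lambda_k\min\Big\{1,\Big(\frac{k}{\theta n}\Big)^{\alpha}\Big\}.\tag{5}$$
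Changing $\theta$ leaves $\mu$ unchanged, and multiplies the $v_{k,n}$ by bounded factors only.

**Theorem 4.2** *The process defined by (5) has continuous paths. Set $\theta_c=2\alpha/(\alpha^2-1)$.*

*(i) For $\mu$-almost every $x$, we have $\Theta(x)=\theta/\theta_c$ and*
$$\mathcal R_T(x)\asymp\begin{cases}1/T&\text{if }\theta<\theta_c,\\ (\log T)^{-\eta(\gamma-1)}&\text{if }\theta>\theta_c.\end{cases}$$

*(ii) If $\theta>2/\alpha$, the occupation measure of $(X_t)_{t\in[0,1]}$ is almost surely singular with respect to $\mu$. Moreover, for $\mu$-almost every $x$, the time $L(h)=\int_0^1\mathbb 1\{\|X_t-x\|\le h\}\,dt$ satisfies $L(h)/\mathbb EL(h)\to0$ in probability as $h\to0$.*

*(iii) If $2/\alpha<\theta<\theta_c$, then for $\mu$-almost every $x$ there is $c>0$ such that, for large $T$,*
$$\inf_{h>0}\ \sup_{r,\sigma,U}\ \mathbb E\big(\hat r_{T,h}(x)-r(x)\big)^2\ge T^{c-1}.$$

The small-ball condition of Chesneau and Maillot (2013) makes $L(h)/\mathbb EL(h)$ bounded in $L^2$, so it fails in case (ii).

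For instance, let $\mu$ be the Wiener measure on $L^2[0,1]$ and let $\alpha=2$. The minimax risk is of order $1/T$ for $\theta<4/3$ and $(\log T)^{-\eta}$ for $\theta>4/3$. For $1<\theta<4/3$, the curve $(X_t)_{t\geq0}$ passes through almost every Brownian path, yet it spends almost all its time in a Wiener-null set. In that range (2) is rate-optimal and (1) is not.

## 5 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line.

### 5.1 Intermediary results

For Lemmas 5.1–5.4, assume (H4)–(H5). Fix $x$, $h>0$, $m\in\mathcal M$ and integers $K,N$ such that
$$\sum_{j>N}a_{k,j}/m_j\le h^2\qquad(k\le K).\tag{6}$$
Sums over $k$ are restricted to $k\le K$, and $t$ ranges over $[0,1]$. For $0\le n\le N$, set
$$G_{k,n}=h^2+\sum_{n<j\le N}\frac{a_{k,j}}{m_j},\qquad q_{k,j}=\frac{G_{k,j}}{G_{k,j-1}},\qquad y_{k,n}(t)=\sum_{j\le n}\sqrt{a_{k,j}}\,z_{k,j}(t)-x_k.$$
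By (6),
$$m_nG_{k,n}\ge v_{k,n}\qquad(1\le n\le N).\tag{7}$$
Define
$$\ell_j(t)=\frac12\sum_k\Big[\log\frac1{q_{k,j}}+\frac1{m_j}\Big(\frac{y_{k,j-1}(t)^2}{G_{k,j-1}}-\frac{y_{k,j}(t)^2}{G_{k,j}}\Big)\Big],\qquad\Lambda_n=\sum_{j\le n}\ell_j,$$
$$\Pi(t)=\sum_k\frac{y_{k,N}(t)^2}{2h^2},\qquad F^\circ=-\log\mathbb Ee^{-\min_t\Pi(t)} .$$
Telescoping gives, for every $t$,
$$\sum_{j\le N}m_j\ell_j(t)+\Pi(t)=\mathcal P^\circ(m):=\frac12\sum_k\Big[\frac{x_k^2}{G_{k,0}}+\sum_{j\le N}m_j\log\frac1{q_{k,j}}\Big].\tag{8}$$
This is Parisi's recursion for a quadratic terminal condition (compare Talagrand (2006)). Let $\mathbb Q_t=e^{\Lambda_N(t)}\mathbb P$. By stationarity, we omit $t$ when only one time is involved.

**Lemma 5.1** *The sequence $(e^{\Lambda_n})_{n\le N}$ is a mean-one martingale. Under $\mathbb Q$, there are independent standard normal variables $g_{k,j}$ such that $z_{k,i}=u_{k,i}+\sqrt{q_{k,i}}\,g_{k,i}$, where*
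$$u_{k,i}=-\frac{\sqrt{a_{k,i}}}{m_i}\frac{y_{k,i-1}}{G_{k,i-1}}=\frac{\sqrt{a_{k,i}}}{m_i}\Big(\frac{x_k}{G_{k,0}}-\sum_{j<i}\sqrt{\frac{a_{k,j}}{G_{k,j-1}G_{k,j}}}\;g_{k,j}\Big).\tag{9}$$
*Moreover, $\partial\mathcal P^\circ/\partial m_j=\mathbb E_{\mathbb Q}\ell_j\ge\frac12\sum_k\mathbb E_{\mathbb Q}u_{k,j}^2$ for $j\le N$.*

Lemma 5.2 will give the lower bound in Theorem 3.2.

**Lemma 5.2** *If $m_j\ge j^{-2}$ for all $j$, then for $1\le n\le N$,*
$$\mathbb E\max_te^{\Lambda_n(t)}\le C(A)\,n^2e^n\big(1+\mathcal P^\circ(m)\big).$$

Lemmas 5.3 and 5.4 will give the upper bound. Fix $b$, depending only on $\alpha$, with $1<b<\min\{4/3,(4+\alpha)/5\}$. For $\varepsilon\in(0,1/2)$, call $m$ *$\varepsilon$-regular* if $m_1=1$ and $m_i\ge\varepsilon(j/i)^bm_j$ for all $j\le i$.

**Lemma 5.3** *We have*
$$F^\circ\le\mathbb E_{\mathbb Q}\Pi+\mathbb E_{\mathbb Q}\max_{0\le n\le N}\{\Lambda_n-(1-\varepsilon)n\}+\log(2e/\varepsilon).$$

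**Lemma 5.4** *If $m$ is $\varepsilon$-regular, then*
$$\mathbb E_{\mathbb Q}\max_{0\le n\le N}\{\Lambda_n-(1+\varepsilon)\mathbb E_{\mathbb Q}\Lambda_n-\varepsilon n\}\le C(A,\alpha,\varepsilon).$$

The last two lemmas concern the model (5). Write $Z_k(t)=\langle X_t,e_k\rangle/\sqrt{\lambda_k}$. By the law of large numbers, $\mu$-almost every $x$ satisfies
$$K^{-1}\sum_{k\le K}\xi_k^2\to1.\tag{10}$$

**Lemma 5.5** *In the model (5), $X$ has continuous paths. For $n\ge K$, with probability at least $1-Ce^{-n}$,*
$$\sum_{k\le K}(Z_k(t)-Z_k(s))^2\le Cn(K/n)^\alpha\quad\text{for all }s,t\in[0,1]\text{ with }|t-s|\le e^{-n}.$$

Given an integer $M$, cut $[0,1]$ into $J=\lceil e^{Mn}\rceil$ equal cells $I$. Call a random variable *$n$-local* if it equals $\sum_IV_I$, where $V_I\ge0$ is a function of $(X_t)_{t\in I}$ that vanishes unless $\min_{t\in I}\|X_t-x\|\le n^{-\gamma/2}$.

**Lemma 5.6** *In the model (5), suppose that $\theta\alpha>2$ and that (10) holds. There are $M$, $c_0>0$, a sequence $\varepsilon_n\to0$ and events $E_n$ such that, for large $n$ and every $n$-local $V$,*
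$$\mathbb P(E_n)\le e^{-c_0n},\qquad\mathbb E(V\mathbb 1_{E_n^c})\le\varepsilon_n\mathbb EV.$$

### 5.2 Proofs of the intermediary results

We drop the index $k$ when working with a single score.

**Proof of Lemma 5.1** Since $G_{j-1}=G_j+a_j/m_j$, a standard normal variable $z$ satisfies
$$\mathbb E\exp\Big(-\frac{(y+\sqrt{a_j}z)^2}{2m_jG_j}\Big)=\sqrt{q_j}\,\exp\Big(-\frac{y^2}{2m_jG_{j-1}}\Big).$$
This is the martingale property. Completing the square shows that under $\mathbb Q$, given the earlier layers, $z_j$ is normal with variance $q_j$ and mean $-\sqrt{a_j}\,y_{j-1}/(m_jG_{j-1})$. Hence
$$\frac{y_j}{G_j}=\frac{y_{j-1}}{G_{j-1}}+\sqrt{\frac{a_j}{G_{j-1}G_j}}\,g_j,$$
which proves (9). It also follows that
$$\ell_j=\tfrac12\sum_k\big(z_{k,j}^2-g_{k,j}^2-\log q_{k,j}\big).\tag{11}$$
The inequality for $\mathbb E_{\mathbb Q}\ell_j$ is then a consequence of $q-1-\log q\ge0$.

These computations and (8) remain valid for any $m'\in(0,\infty)^N$. Let $\ell'_j$ be the corresponding variables. Jensen's inequality gives $\mathbb E_{\mathbb Q}(\ell_j'-\ell_j)\le\log\mathbb E_{\mathbb Q}e^{\ell'_j-\ell_j}=0$. Integrating (8) for $m'$ under $\mathbb Q$, we get
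$$\mathcal P^\circ(m')\le\sum_{j\le N}m_j'\,\mathbb E_{\mathbb Q}\ell_j+\mathbb E_{\mathbb Q}\Pi,$$
with equality at $m'=m$. Since $\mathcal P^\circ$ is smooth, this identifies its gradient. $\square$

**Proof of Lemma 5.2** By stationarity, the derivatives $z_{k,j}'(t)$ are independent of each other and of the values $z_{k,j}(t)$. The bound $\max f\le f(0)+\int_0^1|f'|$ and the Cauchy–Schwarz inequality therefore give
$$\mathbb E\max_te^{\Lambda_n(t)}\le1+\Big(A\sum_k\sum_{j\le n}e^{2j}\,\mathbb E_{\mathbb Q}\Big(\frac{\partial\Lambda_n}{\partial z_{k,j}}\Big)^2\Big)^{1/2}.\tag{12}$$
Differentiating (11), with $g_i=(z_i-u_i)/\sqrt{q_i}$, yields
$$\frac{\partial\Lambda_n}{\partial z_j}=u_j-\sum_{i=j}^n\frac{\sqrt{a_ia_j}}{m_i\sqrt{G_{i-1}G_i}}\;g_i .$$
The terms on the right are orthogonal under $\mathbb Q$. By (7) and (H5)-(i), the squared coefficient of $g_i$ is
$$\frac{(1-q_i)a_j}{m_iG_i}\le(1-q_i)\frac{v_{j-1}}{v_i}\le Ce^{2(i-j)}\log\frac1{q_i}.$$
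By Lemma 5.1 and (8), the double sum in (12) is thus at most
$$Cne^{2n}\sum_{j\le n}\Big(\mathbb E_{\mathbb Q}\ell_j+\sum_k\log\frac1{q_{k,j}}\Big)\le Cne^{2n}\,\frac{\mathcal P^\circ(m)}{m_n}\le Cn^3e^{2n}\mathcal P^\circ(m).\qquad\square$$

**Proof of Lemma 5.3** We use the size-biasing method of branching processes (Lyons, Pemantle and Peres (1995)). Let $W=\int_0^1e^{\Lambda_N(s)}ds$. Then
$$\mathbb Ee^{-\min\Pi}\ge\int_0^1\mathbb E_{\mathbb Q_t}\big(e^{-\Pi(t)}/W\big)\,dt,$$
so Jensen's inequality gives $F^\circ\le\mathbb E_{\mathbb Q}\Pi+\int_0^1\mathbb E_{\mathbb Q_t}\log W\,dt$.

Fix $t$ and put $n(s)=N\wedge\lceil\log(1/|s-t|)\rceil$. For $n(s)<j\le N$, the values of the $j$-th layer at $s$ and at $t$ are independent. Integrating out these layers one at a time, we find
$$\mathbb E_{\mathbb Q_t}e^{\Lambda_N(s)-\Lambda_{n(s)}(t)}=\mathbb Ee^{\Lambda_{n(s)}(s)}=1.$$
On the other hand,
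$$W\le\exp\Big(\max_{0\le n\le N}\{\Lambda_n(t)-(1-\varepsilon)n\}\Big)\int_0^1e^{\Lambda_N(s)-\Lambda_{n(s)}(t)}\,e^{(1-\varepsilon)n(s)}\,ds.$$
The last integral has $\mathbb Q_t$-mean at most $e\int_0^1|s-t|^{\varepsilon-1}ds\le2e/\varepsilon$. Take logarithms and apply Jensen's inequality again. $\square$

**Proof of Lemma 5.4** Fix $n\ge1$, and let $\Sigma$ be the covariance matrix of $(z_{k,j})_{k\le K,\,j\le n}$ under $\mathbb Q$.

*Upper bound for $\Sigma$.* We claim that $\|\Sigma\|\le Cn^{1-\delta}$ for some $\delta=\delta(\alpha)\in(0,1)$. The matrix is block diagonal in $k$. By (9) and $q_i\le1$, it suffices to bound $\|B\|^2$, where $B$ is strictly lower triangular with entries
$$B_{ij}=\sqrt{m_j/m_i}\;B^0_{ij},\qquad B^0_{ij}=\sqrt{(G_{i-1}-G_i)(G_j^{-1}-G_{j-1}^{-1})}\qquad(j<i\le n).$$
Comparison with integrals gives
$$\sum_{j<i}(G_j^{-1}-G_{j-1}^{-1})G_j^{1/2}\le2G_{i-1}^{-1/2},\qquad\sum_{i>j}(G_{i-1}-G_i)G_{i-1}^{-1/2}\le2G_j^{1/2}.$$
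Schur's test then gives $\|B^0\|\le2$, which is a form of Hardy's inequality.

Let $n_1=\lceil n^{1/2}\rceil$ and $n_2=\lceil n^{3/4}\rceil$. By regularity of $m$, the part of $B$ with $j>n_1$ has squared norm at most $Cn^{b/2}$. The part with $j\le n_1$ and $i\le n_2$ has squared norm at most $Cn^{3b/4}$. The remaining part has rank at most one, and its squared norm is at most
$$S=\frac1{m_n}\Big(\sum_{n_2<i\le n}\frac{a_i}{m_i}\Big)\Big(\sum_{j\le n_1}\frac{a_j}{G_{j-1}G_j}\Big).$$

If $v_{n_1}>\lambda/2$, bound the two sums by $G_{n_1}$ and $\lambda/G_{n_1}^2$. Then (7) gives $S\le2m_{n_1}/m_n\le Cn^{b/2}$.

If $v_{n_1}\le\lambda/2$, the second sum equals $\sum_{j\le n_1}m_j(G_j^{-1}-G_{j-1}^{-1})\le m_{n_1}/v_{n_1}$. By regularity and (H5)-(ii), the first sum is at most
$$\frac C{m_{n_1}}\sum_{l\ge0}v_{2^ln_2}\Big(\frac{2^ln_2}{n_1}\Big)^b\le C\,\frac{v_{n_1}}{m_{n_1}}\Big(\frac{n_1}{n_2}\Big)^{\alpha-b}.$$
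Thus $S\le Cn^{b-(\alpha-b)/4}$. All these exponents are less than $1$ by the choice of $b$, which proves the claim.

*Final bound.* The variable $\Lambda_n$ is the log-density of a law $N(\nu,\Sigma)$ with respect to $N(0,I)$. In an eigenbasis of $\Sigma$, with eigenvalues $s_i$,
$$\mathbb E_{\mathbb Q}\Lambda_n=\tfrac12\sum_i(s_i-1-\log s_i+\nu_i^2),\qquad\operatorname{Var}_{\mathbb Q}\Lambda_n=\sum_i\big(\tfrac12(s_i-1)^2+s_i\nu_i^2\big).$$
Set $w=\varepsilon(\mathbb E_{\mathbb Q}\Lambda_n+n)$. Since $(s-1)^2\le2(1\vee s)(s-1-\log s)$, the variance is at most $Cn^{1-\delta}w$.

The $L^q$ norms of a Gaussian polynomial of degree two are bounded by $C_q$ times its $L^2$ norm (Janson (1997), Chapter 5). Hence, for $q>2$,
$$\mathbb E_{\mathbb Q}(\Lambda_n-\mathbb E_{\mathbb Q}\Lambda_n-w)_+\le C\,(n^{1-\delta}w)^{q/2}\,w^{1-q}\le Cn^{1-\delta q/2}.$$
Take $q=6/\delta$ and sum over $n$. $\square$

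**Proof of Lemma 5.5** For $k\le K$ and $|t-s|\le3e^{-l}$,
$$\mathbb E(Z_k(t)-Z_k(s))^2\le C\sum_j\frac{a_{k,j}}{\lambda_k}\min\{1,e^{2(j-l)}\}\le C(K/l)^\alpha.$$
Also, a centred Gaussian vector $g$ with at most $l$ independent coordinates, each of variance at most $s^2$, satisfies
$$\mathbb P(|g|^2>Cls^2)\le e^{-3l}.\tag{13}$$
Chain along the grids of mesh $e^{-l}$, for $l=n,2n,4n,\dots$. Level $l$ involves at most $Ce^{2l}$ increments. Outside an event of probability $Ce^{-l}$, they all have norm at most $C\sqrt l\,(K/l)^{\alpha/2}$. These bounds decrease geometrically because $\alpha>1$. This proves the continuity of the scores and the stated inequality.

Now take $n=K=2^i$, and apply (13) also to the values on the first grid. By the Borel–Cantelli lemma, $\max_t\sum_{K/2<k\le K}\lambda_kZ_k(t)^2\le CK^{1-\gamma}$ for large $i$. Thus the series defining $X$ converges uniformly. $\square$

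**Proof of Lemma 5.6** Choose $\epsilon,c_0\in(0,1)$ with $\frac{\theta\alpha}2\int_\epsilon^1\log(1/s)\,ds>1+3c_0$. Let $M>\theta\vee2$ be a large even integer. Constants below do not depend on $M$, and $n$ is large given $M$.

We use only the scores with $\epsilon\theta n<k\le\theta n$, and we divide $a_{k,j}$ by $\lambda_k$. Put $v_k=(k/\theta n)^\alpha\in[\epsilon^\alpha,1]$, $W_k=\sum_{j\le n}\sqrt{a_{k,j}}\,z_{k,j}$ and
$$\Xi(w)=\frac12\sum_k\Big[\log\frac1{v_k}+\xi_k^2-\frac{(w_k-\xi_k)^2}{v_k}\Big].$$
Since $W_k(t)$ has variance $1-v_k$, we have $\mathbb Ee^{\Xi(W(t))}=1$.

*A decomposition on each cell.* Let $t_I$ be the centre of a cell $I$. By (4), the reproducing kernel space of $\varphi$ is the Sobolev space $H^2(\mathbb R)$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. The function $\varphi+(1-\varphi)\chi(\cdot/\delta)$ equals $1$ on $[-\delta,\delta]$, and its squared $H^2$ distance to $\varphi$ is $O(\delta)$.

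Take $\delta=e^{-Mn/2}$. For $j\le Mn/2$, we obtain a variable $\hat z_{k,j}$ in the Gaussian space of $z_{k,j}$ such that
$$\mathbb E\big(\hat z_{k,j}z_{k,j}(t)\big)=1\ \ (t\in I),\qquad\mathbb E\big(\hat z_{k,j}-z_{k,j}(t_I)\big)^2\le C\delta.$$
With $\bar v_k=(2/M)^\alpha v_k$, define
$$\zeta_k=(v_k-\bar v_k)\sum_{j\le n}\sqrt{a_{k,j}}\,\hat z_{k,j}-(1-v_k)\sum_{n<j\le Mn/2}\sqrt{a_{k,j}}\,\hat z_{k,j}.$$
Its covariance with $Z_k(t)$ vanishes for $t\in I$. Hence the vector $\zeta$ is independent of $(X_t)_{t\in I}$.

Let $s_I$ be the point nearest to $t_I$ in the grid of $[0,1]$ with mesh $e^{-n}/n$. Comparing $\zeta_k$ term by term with $W_k(t_I)-(1-v_k)Z_k(t_I)$, we get
$$W_k(s_I)=(1-v_k)Z_k(t_I)+\zeta_k+\Delta_k,\tag{14}$$
where $\operatorname{Var}\Delta_k\le CM^{-\alpha}$ and $\operatorname{Var}\zeta_k=v_k(1-v_k)+O(M^{-\alpha/2})$.

*The event $E_n$.* Let $E_n$ be the union of the following events:

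(a) $\Xi(W(s))\ge(1+2c_0)n$ at some grid point $s$;

(b) for some cell, $|\Delta|^2$ or the squared oscillation of the vector $Z$ exceeds $CM^{1-\alpha}n$.

Markov's inequality, (13) and Lemma 5.5 give $\mathbb P(E_n)\le2ne^{-2c_0n}+Ce^{-Mn}\le e^{-c_0n}$.

*Final bound.* By (10), the sum $\sum_k(\zeta_k-v_k\xi_k)^2/v_k$ has variance $O(n)$. Its mean is $\sum_k(1-v_k+v_k\xi_k^2)+O(M^{-\alpha/2}n)$. Let $B_I$ be the event that it exceeds its mean by $n^{3/4}$. Then $B_I$ is independent of $(X_t)_{t\in I}$, and $\mathbb P(B_I)\le Cn^{-1/2}$.

Suppose that $\|X_t-x\|\le n^{-\gamma/2}$ for some $t\in I$, so that $|Z(t)-\xi|\le C$. Suppose also that neither (b) nor $B_I$ occurs. By (14), the vector $W(s_I)-\xi$ is then within $C(M^{1-\alpha}n)^{1/2}$ of $(\zeta_k-v_k\xi_k)_k$. Therefore
$$\Xi(W(s_I))\ge\frac12\sum_k\Big[\log\frac1{v_k}+(1-v_k)(\xi_k^2-1)\Big]-CM^{(1-\alpha)/2}n.$$
By (10) and summation by parts, the first term exceeds $(1+3c_0)n$. If $M$ is large enough, (a) occurs. Thus $V_I\mathbb 1_{E_n^c}\le V_I\mathbb 1_{B_I}$. Take expectations and sum over $I$. $\square$

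### 5.3 Proofs of the main results

**Proof of Theorem 3.1** Write $p=p(x,h)$.

*Upper bound.* Let $S=\sum_i\delta_i$. Given $X$, on $\{S\ge1\}$, the bias of (2) is at most $h^\eta$ and its variance is at most $C/S$. On $\{S=0\}$ the error is at most $1$. By (H3), $\operatorname{Var}S\le CTp$, so
$$\mathbb E\frac1{1\vee S}\le\frac2{Tp}+\mathbb P(S\le Tp/2)\le\frac C{Tp}.$$
The risk is thus at most $h^{2\eta}+C\min\{1,1/(Tp)\}$. Since $p(x,\cdot)$ is right-continuous, this is $O(h_T^{2\eta})$ at $h=h_T$.

*Lower bound.* Let $0<h<h_T$ and $f(y)=(1-d(y,x)^\eta/h^\eta)_+$. Take $r=\pm h^\eta f$ and $\sigma=f$. Take $U_t=g_{\lceil t+\omega\rceil}$, where the $g_i$ are independent standard normal variables and $\omega$ is independent and uniform on $[0,1]$. These choices satisfy (H1)–(H2).

Given $(X,\omega)$, the data are a function of those variables $\pm h^\eta+g_i$ whose unit interval contains a visit to the ball. Their expected number is at most $(T+1)p$. The Kullback–Leibler divergence between the two models is therefore at most $2h^{2\eta}(T+1)p\le4$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $\mathcal R_T(x)\ge ch^{2\eta}$.

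Finally, $Th_T^{2\eta}\le1/p(x,0)$, and $Th_T^{2\eta}\ge1/p(x,h_T)$ when $h_T<1$. Since $p(x,h)\downarrow p(x,0)$ as $h\downarrow0$, the remaining assertions follow. $\square$

**Proof of Theorem 3.2** Both $F(x,h)$ and $\mathcal F_\kappa(x,h)$ increase to their values at $0$ as $h\downarrow0$, so we may assume $h>0$. The series in (H4) converge uniformly on $[0,1]$ almost surely (Itô and Nisio (1968)). Coordinate projections converge uniformly on compact sets. Hence $F^\circ\to F(x,h)$ when $N\to\infty$ and then $K\to\infty$.

*Lower bound.* Let $m\in\mathcal M$. Replacing $m_j$ by $m_j\vee j^{-2}$ does not decrease $\mathcal P_{x,h}$ and adds at most $2$ to $|m|$. So assume $m_j\ge j^{-2}$, and take $N$ large enough for (6).

Let $\pi_n=m_n-m_{n+1}$ for $n<N$, and $\pi_N=m_N$. Then $\sum\pi_n=1$ and $\sum n\pi_n\le|m|$. Identity (8) reads $-\Pi(t)=-\mathcal P^\circ+\sum_n\pi_n\Lambda_n(t)$. Hölder's inequality and Lemma 5.2 give
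$$F^\circ\ge\mathcal P^\circ-\sum_n\pi_n\log\mathbb E\max_te^{\Lambda_n(t)}\ge\mathcal P^\circ-|m|-2\log|m|-\log(1+\mathcal P^\circ)-C.$$
If $\mathcal P^\circ\ge|m|$, this implies $F^\circ\ge\kappa'\mathcal P^\circ-|m|-C$. Otherwise the same inequality holds because $F^\circ\ge0$. Since $G_{k,j}\le\Gamma_{k,j}$, the quantity $\mathcal P^\circ$ is at least the corresponding partial sum of (3). Let $N\to\infty$, then $K\to\infty$, and take the supremum over $m$.

*Upper bound.* Fix $\kappa_0\in(1,\kappa)$, and take $\varepsilon$ so small that
$$(1+\varepsilon)\Big(1+\frac\varepsilon{b-1}\Big)\le(1-2\varepsilon)\kappa_0.$$
Define $w^{(n)}_j=1$ for $j\le n$ and $w_j^{(n)}=\varepsilon(n/j)^b$ for $j>n$. Then $|w^{(n)}|\le(1+\frac\varepsilon{b-1})n$.

Let $\mathcal M_N$ be the convex hull of $w^{(1)},\dots,w^{(N)}$. Its elements are $\varepsilon$-regular. Since $\sum_jj^ba_{k,j}<\infty$ by (H5)-(ii), they belong to $\mathcal M$, and the left side of (6) tends to $0$ uniformly on $\mathcal M_N$. So, for fixed $K$ and large $N$, every $m\in\mathcal M_N$ satisfies (6) and $\Gamma_{k,j}\le(\kappa/\kappa_0)G_{k,j}$. In particular, $\kappa_0\mathcal P^\circ(m)\le\kappa\mathcal P_{x,h}(m)$.

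Let $m$ maximise $\kappa_0\mathcal P^\circ(m)-|m|$ on $\mathcal M_N$, and let $\mathbb Q$ be the associated measure. The maximum is at most $\mathcal F_\kappa=\mathcal F_\kappa(x,h)$. Also $\mathcal F_\kappa\geq0$, as is seen by scaling any weight sequence to zero. By Lemma 5.1, optimality in the direction $w^{(n)}-m$ gives
$$\kappa_0\sum_{j\le N}(w_j^{(n)}-m_j)\,\mathbb E_{\mathbb Q}\ell_j\le|w^{(n)}|-|m|.$$
Using (8) and $\mathbb E_{\mathbb Q}\ell_j\ge0$, we deduce that $\kappa_0\,\mathbb E_{\mathbb Q}(\Lambda_n+\Pi)\le\mathcal F_\kappa+|w^{(n)}|$. Therefore
$$(1+\varepsilon)\,\mathbb E_{\mathbb Q}(\Lambda_n+\Pi)\le\mathcal F_\kappa+(1-2\varepsilon)n\qquad(1\le n\le N).$$
In particular, $\mathbb E_{\mathbb Q}\Pi\le\mathcal F_\kappa+1$. Lemmas 5.3 and 5.4 now yield
$$F^\circ\le\mathbb E_{\mathbb Q}\Pi+\max_{0\le n\le N}\big\{(1+\varepsilon)\mathbb E_{\mathbb Q}\Lambda_n-(1-2\varepsilon)n\big\}+C\le\mathcal F_\kappa+C.$$
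Let $N\to\infty$ and then $K\to\infty$. $\square$

**Proof of Corollary 3.3** If $\Theta(x)>1$, then $\mathcal F_{\kappa'}(x,0)=\infty$ for some $\kappa'<1$. If $\Theta(x)<1$, there are $\kappa>1$ and an integer $R$ such that $\kappa\mathcal P_{x,0}(m)\le|m|$ whenever $|m|\ge R$. When $|m|<R$, raising the first $R$ weights to $1$ shows that $\kappa\mathcal P_{x,0}(m)\le2R$. Hence $\mathcal F_\kappa(x,0)<\infty$. Apply Theorems 3.2 and 3.1. $\square$

**Proof of Theorem 4.1** Let $0\le h<1$ and $L=\log(1/h)\in(0,\infty]$.

*Lower bound for $\mathcal P$.* Take $m_j=\min\{1,(n/j)^\beta\}$ with $\beta>1$. Then $n\le|m|\le n\beta/(\beta-1)$, $\Gamma_{k,0}\ge\lambda_k$ and $\Gamma_{k,n}\le h^2+C_{k,\beta}e^{-2H_kn}$. For every $K$,
$$\mathcal P_{x,h}(m)\ge\frac12\sum_{k\le K}\log\frac{\Gamma_{k,0}}{\Gamma_{k,n}}\ge\sum_{k\le K}\min(nH_k,L)-C_{K,\beta}.$$
Take first $h=0$, and next $n=\lceil sL\rceil$ with $h\to0$. As $K$ and $\beta$ are arbitrary, we obtain $\Theta(x)\ge\sum_kH_k$ and, by Theorem 3.2, $\liminf F(x,h)/L\ge d_*$.

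*Upper bound for $\mathcal P$.* If $\sum_kH_k=\infty$, then $d_*=\infty$ and no upper bound is needed. Otherwise $\sum_kH_k\xi_k^2<\infty$ for $\mu$-almost every $x$. Jensen's inequality gives
$$\sum_k\frac{x_k^2}{\Gamma_{k,0}}\le\sum_k\xi_k^2\sum_j\frac{m_ja_{k,j}}{\lambda_k}\le\sum_k\xi_k^2\min(1,2H_k|m|)\le\varepsilon|m|+C_\varepsilon.$$
As before, we may assume $m_j\ge j^{-2}$, so that $\Gamma_{k,0}\le C_k$. Together with $m_j\Gamma_{k,j}\ge v_{k,j}$, this gives $\frac12\log(\Gamma_{k,0}/\Gamma_{k,n})\le\min(nH_k,L+C_k)$. Let $\pi_n=m_n-m_{n+1}$, so that $\sum\pi_n=1$ and $\sum n\pi_n=|m|$. Summation by parts yields
$$\mathcal P_{x,h}(m)\le\sum_n\pi_n\Big[\sum_k\min(nH_k,L)+2\varepsilon n\Big]+C_\varepsilon.$$
Thus $\Theta(x)\le\sum_kH_k$. The function $\kappa\mapsto\sup_s\{\kappa\sum_k\min(1,sH_k)-s\}$ is finite and convex, hence continuous. Theorem 3.2 therefore gives $\limsup F(x,h)/L\le d_*$.

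*Final bound.* For $h>0$, we have $e^{-1/2}p(x,h)\le e^{-F(x,h)}\le p(x,hL)+e^{-L^2/2}$. Hence $\log p(x,h)/\log h\to d_*$, and Theorem 3.1 applies. $\square$

**Proof of Theorem 4.2** Continuity is part of Lemma 5.5. Fix $x$ satisfying (10), and put $\tau_k=k/\theta$. The functional $\mathcal P_{x,0}$ is invariant under rescaling of the scores, so we take $\lambda_k=1$ and $x_k=\xi_k$ when computing $\Theta(x)$.

*Upper bound for $\Theta$.* There is a sequence $\epsilon_j\to0$, independent of $k$, such that
$$a_{k,j}\le(1+\epsilon_j)\,\alpha\tau_k^\alpha j^{-\alpha-1}\mathbb 1\{k<\theta j\}.$$
Also,
$$S_{k,j}:=\sum_{i>j}ia_{k,i}\ge\frac\alpha{\alpha-1}\,\tau_k^\alpha\,(j\vee\tau_k)^{1-\alpha}.$$
By the Cauchy–Schwarz inequality, $1/\Gamma_{k,j}\le S_{k,j}^{-2}\sum_{i>j}i^2m_ia_{k,i}$. Using $\log(1+s)\le s$ in (3), we get $2\mathcal P_{x,0}(m)\le\sum_im_ic_i$, where
$$c_i=i^2\sum_ka_{k,i}\Big[\frac{\xi_k^2}{S_{k,0}^2}+\sum_{1\le j<i}\frac{a_{k,j}}{S_{k,j}^2}\Big].$$
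The bounds on $a_{k,j}$ and $S_{k,j}$ give
$$c_i\le(1+\epsilon_i)(\alpha-1)^2\,i^{1-\alpha}\Big[\frac1\alpha\sum_{k<\theta i}\xi_k^2\tau_k^{\alpha-2}+\theta\sum_{1\le j<i}(1+\epsilon_j)j^{\alpha-2}\Big].$$
By (10), the right side tends to $\theta(\alpha-1)(1+1/\alpha)=2\theta/\theta_c$. Hence $\Theta(x)\le\theta/\theta_c$.

*Lower bound for $\Theta$.* Let $1<\beta<\alpha$, $\rho>1$ and $m_j=\min\{1,(R/j)^\beta\}$. In (3), keep only the scores with $R\le\tau_k\le\rho R$ and the layers with $\tau_k+1\le j\le\rho R$. Uniformly in this range, as $R\to\infty$,
$$\Gamma_{k,0}\sim\frac\alpha{\alpha-\beta}\Big(\frac{\tau_k}R\Big)^\beta,\qquad\Gamma_{k,j}\sim\frac\alpha{\alpha-\beta}\,\frac{\tau_k^\alpha j^{\beta-\alpha}}{R^\beta},$$
$$m_j\log\Big(1+\frac{a_{k,j}}{m_j\Gamma_{k,j}}\Big)\sim(\alpha-\beta)R^\beta j^{-\beta-1}.$$
Since $|m|\sim R\beta/(\beta-1)$, the retained terms divided by $|m|$ converge to
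$$\frac{\theta(\alpha-\beta)(\beta-1)}{2\beta}\int_1^\rho\Big(\frac{s^{-\beta}}\alpha+\frac{s^{-\beta}-\rho^{-\beta}}\beta\Big)ds.\tag{15}$$
As $\rho\to\infty$, this tends to $\theta(\alpha^2-\beta^2)/(2\alpha\beta^2)$, which tends to $\theta/\theta_c$ as $\beta\downarrow1$. Hence $\Theta(x)=\theta/\theta_c$, and Corollary 3.3 settles the case $\theta<\theta_c$.

*The logarithmic rate.* Let $\theta>\theta_c$, and fix $\beta,\rho$ for which (15) exceeds $1$. With the original $\lambda_k$, all retained $\Gamma_{k,j}$ are at least $cR^{-\gamma}$. Taking $h^2=c_1R^{-\gamma}$ with $c_1$ small therefore changes the retained terms by a factor arbitrarily close to $1$. Theorem 3.2 gives $F(x,h)\ge c_2R$ for large $R$. By Markov's inequality,
$$p\big(x,h\sqrt{c_2R}\big)\le e^{-c_2R/2}.$$
Taking for $R$ a large multiple of $\log T$ yields $h_T^2\ge c(\log T)^{1-\gamma}$.

Conversely, by (10), the event that $|Z_k(0)-\xi_k|\le(k/R)^{\gamma/2}$ for all $k\le R$ has probability at least $e^{-CR}$. The other scores are independent of this event, and contribute at most $CR^{1-\gamma}$ to the mean of $\|X_0-x\|^2$. Hence $p(x,CR^{(1-\gamma)/2})\ge e^{-CR}/2$. Taking for $R$ a small multiple of $\log T$ yields $h_T^2\le C(\log T)^{1-\gamma}$. With Theorem 3.1, this proves (i).

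*Absence of local time.* For $h\le n^{-\gamma/2}$, the variable $V=L(h)/\mathbb EL(h)$ is $n$-local with mean $1$. Lemma 5.6 gives, for every $s>0$,
$$\mathbb P(V>s)\le e^{-c_0n}+\varepsilon_n/s.$$
So $V\to0$ in probability as $h\to0$. Next consider the density at $x$ of the absolutely continuous part of the occupation measure. For $\mu$-almost every $x$, it has mean at most $1$, and it is $n$-local for every $n$ because the Lebesgue decomposition is additive over cells. The same inequality shows that it vanishes almost surely. This proves (ii).

*Lower bound for the kernel estimator.* Let $L_i(h)$ be the time spent within distance $h$ of $x$ during $[i-1,i]$, and let $S(h)=\sum_{i\le T}L_i(h)$. With the convention $0/0=0$, put
$$\mathcal V(h)=\mathbb E\Big(\sum_iL_i(h)^2\big/S(h)^2\Big).$$
Let $\mathcal E(h)$ be the worst-case risk of (1). Take $r=0$, $\sigma=1$ and an Ornstein–Uhlenbeck noise with covariance $e^{-|t|}$. This gives $\mathcal E(h)\ge\mathcal V(h)/e$.

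With $M,c_0$ from Lemma 5.6, set $n=\lfloor\log T/(M+c_0)\rfloor$ and $h_0=n^{-\gamma/2}$. For $h>h_0$, the choice $r=1\wedge\|\cdot-x\|^\eta$, $\sigma=0$ gives $\mathbb P(S(h_0)<S(h)/2)\le4h_0^{-2\eta}\mathcal E(h)$. Hence $\mathcal V(h_0)\le4\mathcal V(h)+4h_0^{-2\eta}\mathcal E(h)$. So, for all $h>0$,
$$\mathcal E(h)\ge c\,h_0^{2\eta}\,\mathcal V(h\wedge h_0).\tag{16}$$

Now let $h\le h_0$. By (i), $\mathbb P(L_1>0)\ge p(x,0)>0$. For large $T$, there is thus $s>0$ such that $V=\min(L_1/s,1)$ has mean $1/(2T)$. The sum $S_i=\sum_{|j-i|\ge2}L_j$ is independent of $L_i$, and $\mathbb P(S_i\ge s)\le T\,\mathbb EV=1/2$. With $L_0=L_{T+1}=0$, we obtain
$$9\,\mathcal V(h)\ge\sum_i\mathbb E\Big(\frac{L_{i-1}+L_i+L_{i+1}}{S}\Big)^2\ge\sum_i\mathbb E\Big(\frac{L_i}{L_i+S_i}\Big)^2\ge\frac T8\,\mathbb EV^2.$$

Let $L_I$ be the time spent in the ball during the cell $I$, and let $V'=\sum_I\min(L_I/s,1/J)$. This variable is $n$-local. It is at most $V$, and it equals $V$ when $V\le1/J$. There are two cases.

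If $\mathbb E(V\mathbb 1\{V>1/J\})\ge\mathbb EV/2$, then $\mathbb EV^2\ge1/(4TJ)$.

Otherwise $\mathbb EV'\ge\mathbb EV/2$, and Lemma 5.6 gives $\mathbb E(V\mathbb 1_{E_n})\ge\mathbb EV/4$. The Cauchy–Schwarz inequality then gives $\mathbb EV^2\ge e^{c_0n}/(64T^2)$.

In both cases,
$$\mathcal V(h)\ge c\min\{1/J,\ e^{c_0n}/T\}\ge c\,T^{-M/(M+c_0)}.$$
Since $h_0\asymp(\log T)^{-\gamma/2}$, inequality (16) proves (iii). $\square$
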